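# On the cost of freezing units in incremental neural network algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

An incremental algorithm builds a two-layer network in stages, rescaling the current network and adding $s$ units without refitting the earlier ones. We ask how fast the best such procedure can converge, regardless of how its units and step sizes are chosen. For the activation $t_+^k$ and the Sobolev class $W_2^r$, we determine the rate up to logarithmic factors, for every $k$, $r$, $s$ and dimension $d$. The rate saturates at $n^{-s}$ for $s\le k+1$, and in low dimensions there is a further loss at every smoothness. In particular, adding one ReLU at a time can be as good as retraining the whole network exactly when $d\ge3$ and $r\le d$, while two at a time always suffice. For the logistic sigmoid, one unit at a time achieves $n^{-r/d+\varepsilon}$ for every $r$.

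## 1 Introduction and background

Incremental algorithms are attractive because each stage involves few parameters, and because the size of the network need not be fixed beforehand. These two features together impose a constraint. Old units are frozen, and yet the network must be accurate at whichever stage it is stopped. Good approximations often depend on cancellation between large units, and it is not clear that such cancellation can be arranged a few units at a time.

Jones [8] and Barron [1] obtained the rate $n^{-1/2}$ for greedy approximation in a convex hull, and Barron *et al.* [2] treated larger classes. Meir and Maiorov [12] turned to the Sobolev class, and argued that incremental algorithms nearly attain the optimal rate $n^{-r/d}$. Their $L_q$ theorem assumes that $r$ is at most about $d/2$. Their $L_2$ theorem is stated for all $r$, but its step sizes cannot in general produce a single sequence with error $o(1/n)$ (see Lemma 4.3).

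Faster rates are known when old weights may change. For $t_+^k$, the rate $n^{-r/d}$ is established in [11, 16] for $r\le k+(d+1)/2$, and $n^{-k-1}$ in [19] for very smooth targets. Smooth sigmoids are treated in [6, 13]. The orthogonal greedy algorithm improves on $n^{-1/2}$ [18], but recomputes all output weights at every stage.

The negative results known to us concern particular rules. Klusowski and Siegel [9], for example, construct a dictionary on which matching pursuit is slow. Closest in spirit is the observation of Sobol' [20], developed in [7, 14], that equal-weight quadrature cannot have error $o(1/n)$ at every $n$.

This paper determines the cost of the incremental form itself. The lower bounds cover all selection rules, step sizes and weight magnitudes, and explicit constructions match them. To our knowledge the question has not been considered before.

## 2 Problem statement

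Let $K\subset\mathbf R^d$ be compact with non-empty interior, and let $\|\cdot\|_q$ be the $L_q(K)$ norm. For real $r>0$, the class $W_2^r$ consists of the restrictions to $K$ of the unit ball of $H^r(\mathbf R^d)$. Given an activation $\sigma$, put

$$\Sigma_n=\Big\{\sum_{i=1}^n c_i\sigma(a_i\cdot x+b_i):\ a_i\in\mathbf R^d,\ b_i,c_i\in\mathbf R\Big\}.$$

We call a sequence *$s$-incremental* if

$$h_0=0,\qquad h_n=\alpha_nh_{n-1}+g_n,\qquad \alpha_n\in\mathbf R,\quad g_n\in\Sigma_s. \tag{1}$$

The case $s=1$ includes the $\varepsilon$-greedy sequences of [12], matching pursuit, boosting with single units, and the Frank–Wolfe method. We seek the fastest decay of $\|f-h_n\|_q$, $1\le q\le2$, that can be guaranteed for $f\in W_2^r$. The sequence may depend on $f$ in any way, but the same sequence must serve for all $n$. It suffices to prove upper bounds in $L_2$ and lower bounds in $L_1$.

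In Sections 3 and 4 we take $\sigma(t)=t_+^k$, where $k\ge0$ is an integer and $t_+^0=\mathbf 1_{t>0}$. We assume $1\le s\le k+1$, since larger $s$ will be seen to give nothing more. Set $\kappa=k+1-s$ and

$$\rho=\kappa+\frac{d+1}2,\qquad D=\max(d,\rho),\qquad
\beta=\begin{cases}r/D,& r\le D,\\ 1+(r-D)/d,& r>D.\end{cases} \tag{2}$$

We shall prove that the optimal exponent is

$$\gamma=\min(\beta,s). \tag{3}$$

For the ReLU, $k=1$, this gives the following values.

| | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| One unit per stage | $\min(r/2,1)$ | $\min(2r/5,1)$ | $\min(r/d,1)$ |
| Two units per stage, or full retraining | $\min(r,2)$ | $\min(r/2,2)$ | $\min(r/d,2)$ |

Invertible affine maps preserve $\Sigma_n$ and change Sobolev norms by bounded factors, so we position $K$ as convenient. The symbol $\lesssim$ hides constants independent of the stage and the scale. In Sections 3 and 5 they are also independent of $f$. The letter $N$ always denotes a power of two.

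## 3 Upper bound for rectified power units

Assume $K\subset\{|x|\le1\}$. We allow complex output weights and take real parts at the end. We use Bessel's inequality in the following form. If every unit ball contains a bounded number of the frequencies $\zeta_j$, then on any fixed bounded set

$$\Big\|\sum_j c_je^{i\zeta_j\cdot x}\Big\|_{L_2}^2\lesssim\sum_j|c_j|^2. \tag{4}$$

Indeed, the Gram matrix of these exponentials with a Gaussian weight has bounded row sums.

We start with a representation of $f$ that uses few directions at each scale. Such representations go back to Petrushev [16] and Candès [3], and our proof uses the perturbation argument of Duffin and Eachus [5].

Partition $\mathbf Z^d$ into $Z_1=\{|\xi|\le1\}$ and $Z_N=\{N/2<|\xi|\le N\}$, $N\ge2$. Given $0<\delta_0\le1/4$, take a $\delta_0/N$-net $\Omega_N$ of the unit sphere with $\lesssim N^{d-1}$ points. For $\xi\in Z_N$ choose $\omega_\xi\in\Omega_N$ so that $\xi'=|\xi|\omega_\xi$ satisfies $|\xi'-\xi|\le\delta_0$. The points $\xi'$ are $1/2$-separated.

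**Lemma 3.1** *There is $\delta_0=\delta_0(r,d)$ with the following property. Suppose that, for $\xi\in Z_N$, the function $\phi_\xi$ is within $\delta_0N^{-d}$ of $e^{i\xi'\cdot x}$ in $C^{\lceil r\rceil}(\{|x|\le2\})$. Then every $f\in W_2^r$ has an expansion in $L_2(K)$,*

$$f=\sum_\xi c_\xi\phi_\xi,\qquad \sum_{\xi\in Z_N}|c_\xi|^2\lesssim N^{-2r}.$$

**Proof** Fix $\chi\in C_c^\infty(\{|x|<2\})$ equal to one on the unit ball. On the periodic space $H^r([-\pi,\pi]^d)$ define

$$U\Big(\sum c_\xi e^{i\xi\cdot x}\Big)=\chi\sum c_\xi(\phi_\xi-e^{i\xi\cdot x}).$$

If $\phi_\xi=e^{i\xi'\cdot x}$, the right side equals

$$\sum_{\nu\ne0}\frac{\chi(x)(ix)^\nu}{\nu!}\sum_\xi(\xi'-\xi)^\nu c_\xi e^{i\xi\cdot x},$$

where $\nu$ runs over multi-indices. Multiplication by $\chi x^\nu$ has norm at most $C^{|\nu|}$ with $C=C(r,d)$, so $\|U\|\le e^{Cd\delta_0}-1$. For general $\phi_\xi$, the Cauchy–Schwarz inequality bounds the additional term by $C\delta_0$. Hence $\|U\|\le1/2$ for small $\delta_0$. Take $c_\xi$ to be the Fourier coefficients of $(\mathrm{Id}+U)^{-1}(\chi f)$. ∎

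Next we describe how to add units that nearly cancel. A *packet* is an ordered sum $w_1+\dots+w_\ell$, where $w_i=g_{i,1}+\dots+g_{i,\kappa+2}$ and $g_{i,j}\in\Sigma_s$. Its *length* is $\ell$, and its *height* and *mass* are

$$H=\max_i\|w_1+\dots+w_i\|_2,\qquad M=\sum_iM_i,\quad\text{where } M_i=\sum_j\|g_{i,j}\|_2.$$

All three quantities are subadditive under concatenation. We add each $w_i$ in small equal portions, a device familiar from Pełczyński [15].

**Incremental algorithm** (one packet, tolerance $\epsilon$). For $i=1,\dots,\ell$:

1. Set $R_i=\lceil M_i/\epsilon\rceil$.
2. Repeat $R_i$ times: add $g_{i,1}/R_i,\dots,g_{i,\kappa+2}/R_i$, one per stage.

After each complete portion, the amount added is a convex combination of two consecutive partial sums of the packet. An incomplete portion has norm at most $\epsilon$. Therefore

$$\text{number of stages}\le(\kappa+2)(\ell+M/\epsilon),\qquad \text{displacement at any stage}\le H+\epsilon. \tag{5}$$

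**Theorem 3.2** *If $\beta\ne s$, every $f\in W_2^r$ has an $s$-incremental sequence, with all $\alpha_n=1$, such that*

$$\|f-h_n\|_2\lesssim n^{-\gamma}\qquad\text{for all } n\ge1.$$

*If $\beta=s$, the same holds with an additional factor $\log^{s+1}(2n)$.*

**Proof** Expand $f$ by Lemma 3.1 with $\phi_\xi=e^{i\xi'\cdot x}$. Write $\nabla u(t)=u(t)-u(t-1)$, and let $B=\nabla^{k+1}\sigma/k!$ be the cardinal B-spline. Its Fourier transform is $\hat B(\theta)=((1-e^{-i\theta})/(i\theta))^{k+1}$.

Let $m=\lambda N$ with $\lambda\in\{1,2,4,\dots\}$. For $0\le\tau\le N$, Poisson summation expresses Schoenberg's exponential spline [17] as

$$E_{m,\tau}(t):=\frac1{\hat B(\tau/m)}\sum_{l\in\mathbf Z}e^{i\tau l/m}B(mt-l)
=e^{i\tau t}+\sum_{j\ne0}\Big(\frac{\tau}{\tau+2\pi mj}\Big)^{k+1}e^{i(\tau+2\pi mj)t},$$

with convergence locally in $L_2$.

The frequencies $(|\xi|+2\pi mj)\omega_\xi$, for $\xi\in Z_N$ and $j\in\mathbf Z$, satisfy the hypothesis of (4) uniformly. Their moduli lie within $m$ of $2\pi m|j|$, so a unit ball meets only one value of $|j|$. For fixed $j$ they are at least as far apart as the points $\xi'$, by the identity $|u\omega-v\omega'|^2=(u-v)^2+uv|\omega-\omega'|^2$. Thus, for every $Z\subset Z_N$,

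$$\Big\|\sum_{\xi\in Z}c_\xi\big(E_{m,|\xi|}(\omega_\xi\cdot x)-e^{i\xi'\cdot x}\big)\Big\|_2\lesssim\lambda^{-k-1}\Big(\sum_{\xi\in Z}|c_\xi|^2\Big)^{1/2}. \tag{6}$$

Put $S_{N,\lambda}=\sum_{\xi\in Z_N}c_\xi E_{\lambda N,|\xi|}(\omega_\xi\cdot x)$ and $P_{N,\lambda}=S_{N,\lambda}-S_{N,\lambda/2}$, with the convention $S_{N,1/2}=0$. By (4) and (6), $f=\sum_{N,\lambda}P_{N,\lambda}$, and the series converges absolutely.

We now write $P_{N,\lambda}$ as a packet. Grouping by direction gives $P_{N,\lambda}=\sum_{\omega\in\Omega_N}u_\omega(\omega\cdot x)$, where each $u_\omega(t)=\sum_lu_{\omega,l}B(mt-l)$ is a spline with knots in $\mathbf Z/m$. Let $\Gamma_\omega^2$ be the sum of $|c_\xi|^2$ over those $\xi\in Z_N$ with $\omega_\xi=\omega$. The one-dimensional versions of (4) and (6) give

$$\|u_\omega\|_{L_2(-k-2,k+2)}\lesssim\lambda^{-k-1}\Gamma_\omega.$$

Retain only the $O(m)$ B-splines that do not vanish on $[-1,1]$. By local stability of the B-spline basis [4, Ch. 5],

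$$m^{-1}\sum_l|u_{\omega,l}|^2\lesssim\lambda^{-2k-2}\Gamma_\omega^2. \tag{7}$$

Order the terms $u_{\omega,l}B(m\omega\cdot x-l)$ direction by direction. A partial sum consists of complete directions, controlled by (4) and (6), and part of one direction, controlled by (7) and the bounded overlap of the B-splines. Its norm is therefore $\lesssim N^{-r}\lambda^{-k-1}$.

Moreover $B=\nabla^{\kappa+1}V$, where $V=\nabla^{s-1}\sigma/k!$ is a sum of $s$ units and $|V(t)|\lesssim(1+|t|)^\kappa$. So each term is a sum of $\kappa+2$ elements of $\Sigma_s$ with norms $\lesssim m^\kappa|u_{\omega,l}|$. By (7) and Cauchy–Schwarz, $\sum_{\omega,l}|u_{\omega,l}|\lesssim mN^{(d-1)/2-r}\lambda^{-k-1}$. Hence $P_{N,\lambda}$ is a packet with

$$\ell\lesssim N^d\lambda,\qquad H\lesssim N^{-r}\lambda^{-k-1},\qquad M\lesssim N^{\rho-r}\lambda^{1-s}. \tag{8}$$

It remains to schedule the packets. Assign to $P_{N,\lambda}$ the time $T=N^a\lambda^b$. Then

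$$\frac\ell T\lesssim N^{d-a}\lambda^{1-b},\qquad
HT^\gamma\lesssim N^{a\gamma-r}\lambda^{b\gamma-k-1},\qquad
MT^{\gamma-1}\lesssim N^{\rho-r+a(\gamma-1)}\lambda^{1-s+b(\gamma-1)}. \tag{9}$$

Let $a_0=D$ if $r\le D$, and $a_0=d$ otherwise. From (2),

$$d\le a_0,\qquad a_0\beta\le r,\qquad \rho-r+a_0(\beta-1)=\rho-D\le0. \tag{10}$$

So all six exponents in (9) are non-positive at $(a,b)=(a_0,1)$. If $\beta<s$, increase $b$ slightly, making all three exponents of $\lambda$ negative. If $\beta>s$, increase $a$ slightly, making all three exponents of $N$ negative.

A dyadic time interval $[T,2T)$ contains at most one packet for each $N$, and at most one for each $\lambda$. By summing a geometric series, we see that its packets concatenate to one with

$$\ell\lesssim T,\qquad H\lesssim T^{-\gamma},\qquad M\lesssim T^{1-\gamma}.$$

Run the algorithm on these packets for $T=1,2,4,\dots$, with $\epsilon=T^{-\gamma}$. By (5), packet $T$ is finished after $O(T)$ stages in total, and the error during its insertion is $O(T^{-\gamma})$. This proves the first claim.

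If $\beta=s$, keep $(a,b)=(a_0,1)$. Each interval contains $O(\log 2T)$ packets, so the stage count and the error each acquire a factor $\log 2T$. This gives the second claim. ∎

## 4 Lower bound for all incremental algorithms

We state the two results first, and then develop the tools for their proofs. The first applies to each smooth target individually.

**Theorem 4.1** *Suppose that, on some ball in $K$, the function $f\in L_1(K)$ is $C^{k+1}$ and is not a polynomial of degree at most $k$. Then every $s$-incremental sequence satisfies*

$$\sum_n n^{s-1}\|f-h_n\|_1=\infty.$$

**Theorem 4.2** *Let $A=5+2r/d$. There is $f\in W_2^r$ for which no $s$-incremental sequence satisfies*

$$\|f-h_n\|_1=O(n^{-\gamma}\log^{-A}n).$$

For a network $v$, let $\|v\|_*$ be the infimum of $\sum\|g_i\|_1$ over finite representations $v=\sum g_i$ on $K$ with $g_i\in\Sigma_s$. The first lemma holds for any activation. It says that a rapidly converging sequence must take small steps.

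**Lemma 4.3** *Suppose $f$ has positive $L_1$ distance from $\Sigma_s$, and a sequence (1) satisfies $\|f-h_n\|_1\le e_n\to0$. Then, for large $n$,*

$$|1-\alpha_n|+\|g_n\|_1\lesssim e_{n-1}+e_n. \tag{11}$$

*(a) If $\sum e_n<\infty$, then for all large $n$ we have $f=h+\sum_{j>n}\tilde g_j$, with $h\in\Sigma_{sn}$, $\tilde g_j\in\Sigma_s$ and $\sum_{j>n}\|\tilde g_j\|_1\lesssim\sum_{j\ge n}e_j$.*

*(b) If $e_n=Cn^{-\gamma}\log^{-A}n$ for large $n$, with $0<\gamma<1$, then for infinitely many $n$ there is a network $v$ with $\|v\|_*\lesssim ne_n$ and $\|f-v\|_1\lesssim e_n$.*

**Proof** With $u_n=f-h_n$ we have $g_n-(1-\alpha_n)f=\alpha_nu_{n-1}-u_n$. Since $\Sigma_s$ is closed under scalar multiplication,

$$|1-\alpha_n|\operatorname{dist}(f,\Sigma_s)\le e_n+e_{n-1}+|1-\alpha_n|e_{n-1}.$$

This bounds $|1-\alpha_n|$, and the preceding identity then bounds $\|g_n\|_1$, proving (11). In particular $0<\alpha_n\le2$ eventually. Writing $\Pi_{n,m}=\prod_{n<j\le m}\alpha_j$, we have

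$$h_m=\Pi_{n,m}h_n+\sum_{n<j\le m}\Pi_{j,m}g_j. \tag{12}$$

In case (a), the products are uniformly bounded and converge as $m\to\infty$. Passing to the limit in (12) gives the claim.

In case (b) the products need not be bounded. Fix $1<\theta<2^{1-\gamma}$. Suppose first that there are arbitrarily large $n$ with $\Pi_{n,m}>\theta$ for some $n<m\le2n$. For such an $m$, take $n<m$ as large as possible. Then $\Pi_{j,m}\le\theta$ for $n<j\le m$, and $\theta<\Pi_{n,m}\le2\theta$. Rewrite (12) as

$$(1-\Pi_{n,m})f=\sum_{n<j\le m}\Pi_{j,m}g_j+u_m-\Pi_{n,m}u_n.$$

Dividing by $1-\Pi_{n,m}$ and using (11) gives the claim.

Otherwise, (12) yields $\|h_{2n}\|_*\le\theta\|h_n\|_*+O(ne_n)$ for all large $n$. Doubling $n$ multiplies $ne_n$ by a factor tending to $2^{1-\gamma}>\theta$. Hence $\|h_n\|_*\lesssim ne_n$ along powers of two, and we take $v=h_n$. ∎

The next lemma limits the cancellation available within one step. Let $I=(0,1)$.

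**Lemma 4.4** *Let $u$ be the restriction of an element of $\Sigma_s$ to a line. Then its distributional derivative $u^{(\kappa+1)}$ is a measure, and*

$$\|u\|_{L_\infty(I)}+\|u^{(\kappa)}\|_{L_\infty(I)}+|u^{(\kappa+1)}|(I)\le C(k)\|u\|_{L_1(-1,2)}.$$

**Proof** Normalize $\|u\|_{L_1(-1,2)}=1$. Almost everywhere, $u$ is a polynomial of degree at most $k$ plus at most $s$ terms $c_i(t-t_i)_+^k$. Each of $(-1,0)$ and $(1,2)$ contains a knot-free open interval of length $1/(s+1)$. On these two intervals $u$ agrees with polynomials $P_-$ and $P_+$, whose coefficients are therefore bounded.

Let $t_1<\dots<t_p$, $p\le s$, be the knots between the two intervals, and put $\mu=\sum_{i\le p} c_i\delta_{t_i}$. Then

$$u(t)=P_-(t)+\int(t-\tau)_+^k\,d\mu(\tau)\quad\text{on } I,\qquad P_+(t)-P_-(t)=\int(t-\tau)^k\,d\mu(\tau).$$

The second identity bounds the moments of $\mu$ through order $k$. Newton's interpolation formula gives, for any $\varphi$,

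$$\int\varphi\,d\mu=\sum_{j=0}^{p-1}b_j\,\varphi[t_1,\dots,t_{j+1}],\qquad b_j=\int\prod_{i\le j}(\tau-t_i)\,d\mu(\tau)=O(1).$$

For $\varphi(\tau)=(t-\tau)_+^k$, the Hermite–Genocchi formula writes the divided difference as $(-1)^j\binom kj\int(t-\tau)_+^{k-j}d\nu_j(\tau)$. Here $\nu_j$ is a probability measure on $[-1,2]$ that does not depend on $t$. Since $k-j\ge\kappa$, all three quantities in the statement are uniformly bounded for the functions $(t-\tau)_+^{k-j}$. ∎

**Proof of Theorem 4.1** Some directional derivative of $f$ of order $k+1$ is non-zero somewhere in the ball. After an affine change, we may assume that $[-1,2]^d$ lies in the ball and that $|\partial_1^{k+1}f|\gtrsim1$ on it.

If $F\in C^l(I)$ has $|F^{(l)}|\gtrsim1$, and $S$ is piecewise polynomial of degree less than $l$ with $p$ pieces, then

$$\|F-S\|_{L_1(I)}\gtrsim p^{-l}. \tag{13}$$

For $l=0$ we interpret $S$ as zero. For $l\ge1$, taking $l$-th differences shows that a piece of length $y$ contributes $\gtrsim y^{l+1}$, and (13) follows by convexity. Applying (13) on lines parallel to the first axis gives

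$$\operatorname{dist}(f,\Sigma_n)\gtrsim n^{-k-1}. \tag{14}$$

Suppose the series in the theorem converges. Lemma 4.3(a), with $e_n=\|f-h_n\|_1$, gives $f-h=\sum_{j>n}\tilde g_j$, where $h\in\Sigma_{sn}$ and $\sum_{j>n}\|\tilde g_j\|_1=o(n^{1-s})$. By Fubini's theorem, the identity and the bound also hold in $L_1(-1,2)$ on some line through $I^d$ parallel to the first axis. On that line, Lemma 4.4 gives

$$|(f-h)^{(\kappa+1)}|(I)=o(n^{1-s}).$$

Away from at most $sn$ knots, $h^{(\kappa+1)}$ is piecewise polynomial of degree less than $s-1$. This contradicts (13) with $F=\partial_1^{\kappa+1}f$ and $l=s-1$. ∎

For Theorem 4.2 we need a target that resists narrow networks and networks of small $\|\cdot\|_*$ at the same time. We combine sign counting, as in [10], with Maurey's sampling argument, as in [1].

**Lemma 4.5** *Let $p_N=\lfloor N^d/\log^2N\rfloor$. There is $f\in W_2^r$ such that, for all large $N$, all $h\in\Sigma_{sp_N}$ and all networks $v$,*

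$$\|f-h-v\|_1+N^{-\rho}\|v\|_*\gtrsim N^{-r}\log^{-3}N. \tag{15}$$

**Proof** Assume $[-1,2]^d\subset K$. Put $L=\kappa+2$ and $\delta=1/(LN)$. Let $\mathbf e$ be the first coordinate vector, and define

$$\Delta g(x)=\sum_{l=0}^{\kappa+1}(-1)^l\binom{\kappa+1}{l}g(x+l\delta\mathbf e)
\quad\text{on}\quad Q_N=\{x\in I^d:x+(\kappa+1)\delta\mathbf e\in I^d\}.$$

Take $\psi\in C_c^\infty((0,1/L)\times I^{d-1})$ equal to one on a box $Y$. With independent uniform signs $\epsilon_{N,z}$, set

$$f=\sum_{N\ge2}a_N\sum_{z\in\{0,\dots,N-1\}^d}\epsilon_{N,z}\psi(Nx-z),\qquad a_N=cN^{-r}\log^{-2}N.$$

The inner sum has $H^r$ norm $\lesssim N^r$. This follows from disjointness of supports for integer $r$, and by interpolation otherwise. So $f\in W_2^r$ for small $c$.

Fix $N$ and $y\in Y$, and condition on the sum $f^*$ of all the other levels. At the points $x_z=(z+y)/N$ we have $\Delta(f-f^*)(x_z)=a_N\epsilon_{N,z}$.

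Let $p=2sp_N$. Open half-spaces cut the $LN^d$ points $x_z+l\delta\mathbf e$ in at most $(LN^d+1)^{d+1}$ ways. Once the cuts of all units of $\tilde h\in\Sigma_p$ are fixed, the vector $(\Delta\tilde h(x_z))_z$ lies in a linear space of dimension at most $p\binom{d+k}k$. By translation invariance, these spaces may be taken independent of $y$. An affine space of dimension $l$ in $\mathbf R^{N^d}$ has at most $(N^d+1)^l$ sign patterns by Sauer's lemma, counting zero as negative. Shifting our spaces by $-(\Delta f^*(x_z))_z$ thus produces a list of $\exp(O(p\log N))=\exp(o(N^d))$ patterns. This list contains the pattern of $(\Delta(\tilde h-f^*)(x_z))_z$ for every $\tilde h\in\Sigma_p$.

Call $y$ bad if a listed pattern agrees with $(\epsilon_{N,z})_z$ in at least three quarters of the coordinates. By Hoeffding's inequality this has probability at most $\exp(-N^d/8+o(N^d))$. By Markov's inequality and the Borel–Cantelli lemma, we can fix signs so that at most half of $Y$ is bad for all large $N$.

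If $y$ is not bad, every $\tilde h\in\Sigma_p$ has $|\Delta(f-\tilde h)(x_z)|\ge a_N$ for at least a quarter of the $z$. Integrating over $y$ gives

$$\|\Delta(f-\tilde h)\|_{L_1(Q_N)}\gtrsim a_N\qquad\text{for all }\tilde h\in\Sigma_{2sp_N}. \tag{16}$$

Now let $g\in\Sigma_s$ with $\|g\|_1=1$. Applying the $L_\infty$ bound of Lemma 4.4 successively in $x_2,\dots,x_d$ shows that $\int_{-1}^2|g(t,x')|\,dt\lesssim1$ for almost every $x'\in I^{d-1}$. The two derivative bounds, applied in $x_1$, then give $\|\Delta g\|_{L_\infty(Q_N)}\lesssim\delta^\kappa$ and $\|\Delta g\|_{L_1(Q_N)}\lesssim\delta^{\kappa+1}$. Therefore

$$\|\Delta g\|_{L_2(Q_N)}\lesssim N^{-\kappa-1/2}.$$

Suppose $v=\sum g_i$ with $g_i\in\Sigma_s$ and $\sum\|g_i\|_1=M$. Average $p_N$ independent samples, each equal to $Mg_i/\|g_i\|_1$ with probability $\|g_i\|_1/M$. Computing the variance shows that some such average $v'\in\Sigma_{sp_N}$ has

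$$\|\Delta(v-v')\|_{L_2(Q_N)}\lesssim MN^{-\kappa-1/2}p_N^{-1/2}\lesssim MN^{-\rho}\log N.$$

Apply (16) to $\tilde h=h+v'$. Since $\Delta$ is uniformly bounded from $L_1(K)$ to $L_1(Q_N)$, we obtain (15). ∎

**Proof of Theorem 4.2** If $\gamma=s$, apply Theorem 4.1 to a small multiple of $e^{-|x|^2}$. Otherwise $\gamma=\beta$, and we take $f$ from Lemma 4.5. By (15) it has positive distance from $\Sigma_s$. Suppose that $\|f-h_n\|_1\le e_n=Cn^{-\beta}\log^{-A}n$ for large $n$.

*Case 1: $\rho\le d$.* Here $\beta=r/d$. Choose $N$ with $p_N\ge n$ and $N^d\asymp n\log^2n$. Taking $h=h_n$ and $v=0$ in (15) gives

$$e_n\gtrsim n^{-\beta}\log^{-3-2r/d}n.$$

*Case 2: $\rho>d$ and $r\ge\rho$.* Here $\beta\ge1$, so Lemma 4.3(a) applies. Use the same $N$, and let $v$ in (15) run through the partial sums of $\sum_{j>n}\tilde g_j$. In the limit,

$$n^{1-\beta}\log^{1-A}n\gtrsim\sum_{j\ge n}e_j\gtrsim N^{\rho-r}\log^{-3}N\gtrsim n^{1-\beta}\log^{-3-2r/d}n.$$

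*Case 3: $\rho>d$ and $r<\rho$.* Here $\beta=r/\rho<1$. Take $n$ and $v$ from Lemma 4.3(b), together with $h=0$ and $N^\rho\asymp n$. Then (15) gives $e_n\gtrsim n^{-\beta}\log^{-3}n$ for infinitely many $n$.

Each conclusion contradicts $A=5+2r/d$. ∎

Case 1 and (14) use only the width of the network. Applied with $s=k+1$, they show that even arbitrary networks of width $O(n)$ cannot exceed the exponent $\min(r/d,k+1)$. This is the value of (3) at $s=k+1$. So neither larger stages nor full retraining improve on $k+1$ units per stage.

## 5 Upper bound for smooth activation functions

Saturation in Theorem 4.1 came from the piecewise polynomial form of the units, and it disappears for the usual smooth activations. Assume that, for some integer $\kappa\ge0$, the derivative $\sigma^{(\kappa+1)}$ is a Schwartz function with non-zero integral. The logistic sigmoid and $\tanh$ have $\kappa=0$. Softplus, GELU and SiLU have $\kappa=1$. Define $\rho$ and $\beta$ by (2) with this $\kappa$.

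**Theorem 5.1** *For all $r,\varepsilon>0$, every $f\in W_2^r$ has a $1$-incremental sequence, with all $\alpha_n=1$, such that $\|f-h_n\|_2\lesssim n^{-\beta+\varepsilon}$. In particular, the rate is $n^{-r/d+\varepsilon}$ whenever $d\ge2\kappa+1$.*

**Proof** Assume $K\subset\{|x|\le1\}$. The function $B=\nabla^{\kappa+1}\sigma$ is Schwartz, and $\hat B(0)\ne0$. Fix $\eta>0$ and a large constant $R$. At level $N$ put $\mu=RN$, $\lambda=RN^\eta$ and $m=\lambda\mu$. For $\xi\in Z_N$ define

$$\phi_\xi(x)=\frac1{\lambda\hat B(|\xi|/\mu)}\sum_{|l|\le3m}e^{i|\xi|l/m}B(\mu\,\omega_\xi\cdot x-l/\lambda).$$

For large $R$ we have $|\hat B(|\xi|/\mu)|\ge|\hat B(0)|/2$. If all $l\in\mathbf Z$ were included, Poisson summation would give

$$e^{i\xi'\cdot x}+\sum_{j\ne0}\frac{\hat B(|\xi|/\mu+2\pi\lambda j)}{\hat B(|\xi|/\mu)}\,e^{i(|\xi|+2\pi mj)\omega_\xi\cdot x}.$$

In $C^{\lceil r\rceil}(\{|x|\le2\})$, the terms with $j\ne0$ contribute at most $C_pm^{\lceil r\rceil}\lambda^{-p}$, and the omitted $l$ contribute at most $C_p\mu^{\lceil r\rceil-p}$. Here $p$ is arbitrarily large and $C_p$ does not depend on $R$ or $N$. Choosing $p$ large and then $R$ large ensures the hypothesis of Lemma 3.1. Thus

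$$f=\sum_NP_N,\qquad P_N=\sum_{\xi\in Z_N}c_\xi\phi_\xi=\sum_{\omega\in\Omega_N}\sum_{|l|\le3m}u_{\omega,l}B(\mu\,\omega\cdot x-l/\lambda).$$

We have $u_{\omega,l}=\lambda^{-1}F_\omega(l/m)$, where $F_\omega(t)=\sum c_\xi\hat B(|\xi|/\mu)^{-1}e^{i|\xi|t}$ and the sum is over $\xi\in Z_N$ with $\omega_\xi=\omega$. With $\Gamma_\omega$ as before, the Sobolev inequality on intervals of length $1/m$ and (4) give

$$\sum_l|u_{\omega,l}|^2\lesssim\frac m{\lambda^2}\int_{-4}^4\big(|F_\omega|^2+m^{-2}|F_\omega'|^2\big)\lesssim\frac m{\lambda^2}\Gamma_\omega^2. \tag{17}$$

Order the terms of $P_N$ direction by direction. A sum of complete directions has norm $\lesssim N^{-r}$, by (4) and the closeness of $\phi_\xi$ to $e^{i\xi'\cdot x}$. Since $\sum_l|B(y-l/\lambda)|\lesssim\lambda$, Cauchy–Schwarz bounds the squared norm of part of one direction by $C\lambda\mu^{-1}\sum_l|u_{\omega,l}|^2\lesssim\Gamma_\omega^2$.

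Each term consists of $\kappa+2$ units of norm $\lesssim N^\kappa|u_{\omega,l}|$, because $|\sigma(t)|\lesssim(1+|t|)^\kappa$. By (17), $\sum_{\omega,l}|u_{\omega,l}|\lesssim N^{(d+1)/2-r}$. So $P_N$ is a packet, for $s=1$, with

$$\ell\lesssim N^{d+\eta},\qquad H\lesssim N^{-r},\qquad M\lesssim N^{\rho-r}.$$

Insert these packets in order of increasing $N$, with tolerance $T^{-\beta}$ where $T=N^{a_0}$. By (5) and (10), packet $N$ is finished after $O(T^{1+\eta})$ stages in total, and the error during its insertion is $O(T^{-\beta})$. The rate is therefore $n^{-\beta/(1+\eta)}$, and $\eta$ is arbitrary. ∎

For the logistic sigmoid, the worst-case distance of $W_2^r$ from $\Sigma_n$ is at least $c(n\log n)^{-r/d}$ [10]. In that case Theorem 5.1 has the optimal exponent in every dimension.

## 6 Discussion

The near-optimality of single-unit increments proposed in [12] holds for the logistic sigmoid at all smoothness levels, once step sizes and selection rules are unrestricted. For $t_+^k$ it can fail. By (3), the least number of units per stage that matches the exponent of full retraining is

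$$\min\Big\{k+1,\ \Big\lceil\max\Big(\frac rd,\ k+\frac{3-d}2\Big)\Big\rceil\Big\}.$$

Below this threshold the exponent need not even be concave in $r$. For cubic units added in pairs on an interval, it equals $r/3$ up to $r=3$, then $r-2$ up to $r=4$, and $2$ thereafter.

The bounds also show that refitting is sometimes indispensable. For $r=k+(d+1)/2$, the results of [11, 18] give the rate $n^{-r/d}$ for the orthogonal greedy algorithm. When $2k+1>d$, this is polynomially faster than anything a single-unit rule of the form (1) can guarantee.

Our sequences come from an explicit expansion of $f$, and not from minimizing the error at each stage. We do not know whether a greedy rule attains (3) in all cases. The exact logarithmic factors, and the exponent for $q>2$, are also not determined here.
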